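\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=3cm]{geometry}

\newcommand\C{{\mathbb C}}
\newcommand\R{{\mathbb R}}
\newcommand\Z{{\mathbb Z}}
\renewcommand\O{{\mathcal O}}
\newcommand\cE{{\mathcal E}}
\newcommand\cV{{\mathcal V}}
\newcommand\eps{{\varepsilon}}
\newcommand\spec{{\rm spec}\,}
\newcommand\speps{{\rm spec}_\eps}
\newcommand\poly{{\rm poly}}
\newcommand\lW{{\llbracket}}
\newcommand\rW{{\rrbracket}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{\bf All windows at once:\\ the cost of approximating pseudospectra\\ of random band operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\footnotesize {\sc Abstract.}
We ask how much it costs to approximate pseudospectra of random, possibly non-normal, band operators. The known methods with two-sided error control inspect every window of $n$ consecutive columns that can occur, and there are exponentially many. For an operator $A$ on $\ell^2(\Z)$ of fixed bandwidth $d$, with rows generated by a finite irreducible Markov chain, we find the least squared singular value among all these windows, up to an error $\tau$, in time $n\tau^{-(2d-1)}$, apart from logarithmic factors and the size of the chain. The almost sure $\eps$-pseudospectrum is then obtained to Hausdorff distance $\delta$ in time polynomial in $1/(\eps\delta)$. Under the strong exponential time hypothesis, the exponent $2d-1$ is optimal for every $d$. On $\Z^D$, $D\ge2$, with entries that are local functions of independent letters from a finite alphabet, we find $1/\|A^{-1}\|$ up to $\delta$ in time $\exp(\delta^{-(D-1)+o(1)})$, where enumeration needs the power $D$. Under the exponential time hypothesis, $D-1$ is optimal. In the lower bounds the operator is part of the input. We also treat some classes of band-dominated operators.
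\end{quote}

\section{Introduction, Notations, and Main Results}\label{sec:intro}

{\bf Random band operators.}
Take a finite, strongly connected directed graph with edge set $E$, where loops and parallel edges are allowed. Let $d\ge1$, and let each edge $e$ carry a label $a_e=(a_e(-d),\dots,a_e(d))\in\C^{2d+1}$. A bi-infinite path $(e_j)_{j\in\Z}$ defines an operator of bandwidth at most $d$ on $\ell^2(\Z)$ by
\[
(Ax)_j\ =\ \sum_{|i|\le d}a_{e_j}(i)\,x_{j+i}.
\]
These operators are the {\sl realizations}. We speak of a {\sl random band operator} if the path is drawn from a stationary Markov chain that gives positive probability to every edge. A graph with one vertex gives independent rows, as in the Feinberg--Zee matrix and in the Anderson and Hatano--Nelson models with finitely many values of the potential. Larger graphs allow for periodic backgrounds and correlations. The Wiener norm $\lW A\rW:=\sum_i\max_e|a_e(i)|$ bounds the norm of every realization.

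In dimension $D\ge2$ we use the following model on $\ell^2(\Z^D,\C^r)$. The sites carry i.i.d.\ letters from a finite alphabet $\Sigma$, each letter having positive probability. We put $(Ax)_j=\sum_{|i|_\infty\le d}a_j(i)x_{j+i}$, where the $r\times r$ blocks $a_j(i)$ are read from a table, as functions of the pattern of letters in $j+[-d,d]^D$. Now $\lW A\rW$ is the sum over $i$ of the largest possible value of $\|a_j(i)\|$.

{\bf Pseudospectra and the lower norm.}
Write $\nu(A):=\inf_{\|x\|=1}\|Ax\|$ for the lower norm and
\[
\rho(A)\ :=\ \min\big(\nu(A),\nu(A^*)\big)\ =\ 1/\|A^{-1}\|,
\]
which is zero if $A$ is not invertible. The $\eps$-pseudospectrum \cite{TE} is $\speps A=\{\lambda\in\C:\rho(A-\lambda I)<\eps\}$. For a random band operator these objects are almost surely non-random, and we always mean their almost sure values.

{\bf Windows.}
A {\sl window} of size $n$ is the restriction of a realization to the vectors supported in an interval, or cube, of side $n$. It is a finite rectangular matrix. Let $\nu_n(A)$ be the least of the smallest singular values of all windows of size $n$. Then $\nu_n(A)$ decreases to $\rho(A)$, with an explicit error of order at most $1/n$ (see Section~\ref{sec:red}). However, the number of windows is in general exponential in $n^D$. Enumerating them to get $\rho(A)$ up to an error $\delta$ takes time exponential in $\delta^{-D}$.

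{\bf The computational problem.}
The input is the labelled graph or the table, with entries in $\mathbb Q+i\mathbb Q$, and a tolerance $\tau\in(0,1)$. After subtracting $\lambda I$ and scaling, we assume $\lW A\rW\le1$. We ask for the {\sl squares} $\nu_n(A)^2$ and $\rho(A)^2$ up to an error $\tau$. The choice $\tau=\delta^2$ always gives $\rho(A)$ up to $\delta$, and $\tau=\eps\delta$ is enough if $\rho(A)\ge\eps$. Time is measured on a random access machine with logarithmic cost. In upper bounds we omit the time for reading and rounding the input. The length of the input is denoted by $S$.

{\bf Main results.}
On $\Z$, the exponential cost can be avoided.

\begin{theorem}\label{thm:upper}
There are an absolute constant $C$ and a deterministic algorithm that, for a random band operator $A$ on $\ell^2(\Z)$ with $\lW A\rW\le1$, computes
\begin{itemize}
\item[(a)] $\nu_n(A)^2$ up to $\tau$ in time $n\,|E|\,\tau^{-(2d-1)}\big(C\log(2nd|E|/\tau)\big)^{2d+C}$;
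\item[(b)] $\rho(A)^2$ up to $\tau$ in time $|E|\,\tau^{-(2d-1/2)}\big(C\log(2d|E|/\tau)\big)^{2d+C}$.
\end{itemize}
\end{theorem}

For tridiagonal matrices with two possible rows, accuracy $1/n$ in $\rho(A)$ thus costs $n^3$ operations, up to logarithms, in place of $2^n$.

Our lower bounds rest on two standard conjectures \cite{IP,IPZ}. The {\sl exponential time hypothesis} (ETH) says that, for some $c>0$, 3-SAT with $N$ variables cannot be solved in time $\O(2^{cN})$. Its {\sl strong} form (SETH) says that for every $c<1$ there is a $k$ such that $k$-SAT cannot be solved in time $\O(2^{cN})$.

\begin{theorem}\label{thm:lower}
Fix $d\ge1$ and $\kappa\in(0,1)$. Under SETH, no algorithm solves problem (a) of Theorem~\ref{thm:upper} in time $\tau^{-(2d-1)+\kappa}\poly(n,S)$, and none solves problem (b) in time $\tau^{-(2d-1)+\kappa}\poly(S)$. Unless ${\rm P}={\rm NP}$, problem (b) cannot be solved in time $\poly(S,\log\frac1\tau)$, even for $d=1$.
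\end{theorem}

So, under SETH, the exponent for the window problem is exactly $2d-1$. For the infinite operator it lies between $2d-1$ and $2d-\frac12$; we have not closed this gap. In higher dimensions the bounds match.

\begin{theorem}\label{thm:D}
Fix $D\ge2$ and $\kappa>0$, and consider the model on $\ell^2(\Z^D,\C^r)$ with $\lW A\rW\le1$.
\begin{itemize}
\item[(a)] For fixed $d$ and $r$, one can compute $\rho(A)^2$ up to $\tau$ in time $(2|\Sigma|/\tau)^{\O(\tau^{-(D-1)/2})}$, and hence $\rho(A)$ up to $\delta$ in time $(2|\Sigma|/\delta)^{\O(\delta^{-(D-1)})}$.
\item[(b)] Under ETH, the first task cannot be done in time $\exp(\tau^{-(D-1)/2+\kappa})\poly(S)$, even for self-adjoint $A$ with $d=r=1$ and $\rho(A)\ge1/(4D+2)$.
\item[(c)] Under ETH, the second task cannot be done in time $\exp(\delta^{-(D-1)+\kappa})\poly(S)$, even for $d=1$ and $r=D$.
\end{itemize}
In (b) and (c) one may assume that $|\Sigma|$ is polynomial in $1/\tau$ and $1/\delta$, respectively.
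\end{theorem}

{\bf Existing results.}
Two-sided bounds on pseudospectra in terms of windows are due to Chandler-Wilde, Chonchaiya and Lindner \cite{CCL24}. They were carried to higher dimensions by Hege, Moscolari and Teufel \cite{HMT}, and more recently to groups \cite{CLS} and to doubling spaces \cite{Wit}. Lindner and Schmidt \cite{LS}, whose paper is our starting point, lower the cost per window by reusing the QR factorization of one window for its neighbour. They point out that the need to visit all windows confines the method to operators of simple structure. For random operators, \cite{CCL13}, \cite[\S8.4]{CCL24} and \cite[\S2.3]{HMT} enumerate all possible windows, and the last of these papers names their exponential number as the obstacle to practical use. Sampling a large finite matrix gives no comparable guarantee, since the decisive window may be exponentially rare (cf.\ \cite{TCE}). For full finite matrices with uncertain entries, deciding invertibility is NP-hard \cite{PR}.

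{\bf What is new here?}
To our knowledge, Theorem~\ref{thm:upper} is the first subexponential bound for general random band operators, and Theorems~\ref{thm:lower} and \ref{thm:D} are the first to locate the optimal exponents. Where \cite{LS} shares work between neighbouring windows, we share it among all possible windows. To this end we minimize over the window and the singular vector simultaneously. The rows above and below a cut then interact only through a point of the projective space $\mathbb{CP}^{2d-1}$, and this point is needed only to precision $\sqrt\tau$. That is the source of the number $\tau^{-(2d-1)}$. The lower bound shows that a band matrix can really store this much information, and use it to solve Subset Sum.

Several ingredients are classical. Dynamic programming over rounded states is familiar from the knapsack problem \cite{IK} and from polynomial optimization with bounded treewidth \cite{BM}. Related pruning methods exist for the joint spectral radius \cite{Pro} and for switched control systems \cite{LR}. Our reductions start from theorems of Abboud, Bringmann, Hermelin and Shabtay \cite{ABHS} and of Dinur \cite{Din}. Embedding constraint problems into grids, to show that the power $D-1$ is optimal, is an idea of Marx and Sidiropoulos \cite{MS}; here the embedding also has to tolerate defects.

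{\bf Contents of the paper.}
Section~\ref{sec:red} reduces the problem to one about paths in a layered graph, which is solved in Section~\ref{sec:alg}. Section~\ref{sec:lower} proves the lower bounds. In Section~\ref{sec:app} we pass from resolvent norms to sets, and from band to band-dominated operators.

\section{From random operators to finite matrices}\label{sec:red}

\subsection{Step $(i)$: From the resolvent norm to windows}
The following lemma combines two known arguments: pseudo-ergodicity \cite{Dav}, and the IMS localization formula \cite[Theorem 3.2]{CFKS} with sine weights as in \cite{CCL24}.

\begin{lemma}\label{lem:window}
Let $A$ be a random band operator in dimension $D\ge1$ with $\lW A\rW\le1$. Almost surely, $\nu(A)=\nu(A^*)=\rho(A)$, and this number is the infimum of $\nu$ over all realizations. Moreover,
\begin{equation}\label{eq:ims}
\rho(A)^2\ \le\ \nu_n(A)^2\ \le\ \rho(A)^2+2\pi^2Dd^2/n^2 .
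\end{equation}
\end{lemma}

\begin{proof}
The lower norm is an infimum over finitely supported vectors $x$, and for such $x$ the norm $\|Ax\|$ depends on a finite pattern only. Almost surely, every possible finite pattern occurs somewhere. Every such pattern also occurs in a periodic realization; for $D=1$ this is where strong connectivity is used. So the almost sure value of $\nu(A)$ equals both the infimum over all realizations and the infimum over the periodic ones. The same holds for $\nu(A^*)$. A periodic realization is unitarily equivalent to multiplication by a function whose values are square matrices, so it has the same lower norm as its adjoint. This proves the first claim and the left inequality.

Put $\varphi(j)=\sqrt{2/(n+1)}\,\sin\frac{\pi j}{n+1}$ for $1\le j\le n$, and $\varphi(j)=0$ otherwise. Then $\|\varphi\|=1$ and $\|\varphi-\varphi(\cdot-1)\|\le\pi/n$. So $g(l):=\sum_j\varphi(j)\varphi(j+l)\in[0,1]$ satisfies $1-g(l)\le\pi^2l^2/(2n^2)$. Let $\varphi_k$, $k\in\Z^D$, be the translates of $\varphi\otimes\dots\otimes\varphi$, and let $H=A^*A$. For a unit vector $x$ we have $\sum_k\|\varphi_kx\|^2=1$ and
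\[
\sum_k\|A\varphi_kx\|^2\ =\ \sum_{i,j}\langle H_{ij}x_j,x_i\rangle\prod_{m=1}^Dg(i_m-j_m)\ \le\ \|Ax\|^2+\frac{2\pi^2Dd^2}{n^2},
\]
because $H$ has bandwidth at most $2d$ and Wiener norm at most $1$. Some $\varphi_kx\ne0$ therefore has a quotient $\|A\varphi_kx\|^2/\|\varphi_kx\|^2$ that is at most the right-hand side.
\end{proof}

The almost sure event in this proof is the same for all operators $A-\lambda I$.

\subsection{Step $(ii)$: From windows to paths in a trellis}\label{ssec:trellis}
A {\sl trellis} of bandwidth $d$ consists of vertex layers $\cV_0,\dots,\cV_L$, sets $\cE_j$ of edges from $\cV_{j-1}$ to $\cV_j$, and a nonempty set $J\subset\{1,\dots,L\}$. Each edge has a label $a_e\in\C^{2d+1}$ with entries of modulus at most $1$. We write $\cE$ for the set of all edges. A path $w=(e_1,\dots,e_L)$ through all layers defines a matrix
\[
W_w:\ell^2(J)\to\C^L,\qquad (W_wx)_j=\sum_{|i|\le d}a_{e_j}(i)\,x_{j+i},
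\]
where $x$ is extended by zero. We require that such a path exists and that $\|W_w\|\le1$ for all $w$. The number to be found is
\[
\mu_*\ :=\ \min_w\,\nu(W_w)^2\ \in\ [0,1].
\]

For $D=1$, take $L=n+2d$, let every $\cE_j$ be a copy of $E$, and put $J=\{d+1,\dots,d+n\}$. Then $\mu_*=\nu_n(A)^2$.

For $D\ge2$ and fixed $d,r$, take concentric cubes $Q\subset Q'\subset Q''$ of sides $n$, $n+2d$ and $n+4d$. The window on $Q$ has its nonzero rows in $Q'$ and depends on the letters in $Q''$. Number the sites of $Q''$ lexicographically and give each of them $r$ consecutive layers. The rows at a site involve only columns and letters at sites whose numbers differ from its own by at most $b=\O(n^{D-1})$. Let a vertex record these at most $2b+1$ letters, and join consecutive vertices when they agree on the sites they share. Label the edges by the rows of the window, and let $J$ consist of the indices that belong to $Q$. Again $\mu_*=\nu_n(A)^2$. This trellis has bandwidth $\O(n^{D-1})$ and $(2|\Sigma|)^{\O(n^{D-1})}$ edges.

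\section{The Algorithm}\label{sec:alg}

{\bf Preliminaries.}
Fix a trellis and $\tau\in(0,1)$. Put
\[
h:=\frac{2\pi}{\lceil40\pi/\sqrt\tau\,\rceil}\le\frac{\sqrt\tau}{20},\qquad
\eta:=\frac h{\sqrt L},\qquad \Lambda:=\frac4\eta,\qquad \ell:=\log_2\frac{2d|\cE|}\tau .
\]
We work with vectors whose entries lie in the multiplicative group $F:=\exp\big(h(\Z+i\Z)\big)$. Every $z\ne0$ is within distance $h|z|$ of $F$. Call a tuple of elements of $F$ {\sl balanced} if the quotient of any two of its entries has modulus at most $\Lambda$. The number $M$ of $z\in F$ with $\Lambda^{-1}\le|z|\le\Lambda$ satisfies
\begin{equation}\label{eq:M}
M\ =\ \O(h^{-2}\log\Lambda)\ =\ \O(\ell/\tau).
\end{equation}

We design a test that compares $\mu_*$ with a given $\mu\in[0,1]$. Let $\chi$ be the indicator function of $J$. For $e\in\cE_j$ put
\[
q_e(y_{j-d},\dots,y_{j+d})\ :=\ \Big|\sum_{|i|\le d}a_e(i)\chi_{j+i}\,y_{j+i}\Big|^2-\mu\chi_j|y_j|^2 .
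\]
For a path $w$ and a vector $y=(y_{1-d},\dots,y_{L+d})$, let $s_j(w,y)$ be the sum of the terms $q_{e_1},\dots,q_{e_j}$. Thus
\begin{equation}\label{eq:sL}
s_L(w,y)\ =\ \|W_w(\chi y)\|^2-\mu\|\chi y\|^2 .
\end{equation}

\textbf{Step 1: Rounding the singular vector.}
A grid of mesh about $\sqrt\tau$ suffices, because the Rayleigh quotient is stationary at its minimum.

\begin{lemma}\label{lem:round}
If $\mu\ge\mu_*+\tau/4$, there are a path $w$ and a vector $y$ with entries in $F$ such that $\eta/2\le|y_j|\le2$ and $|s_j(w,y)|\le3$ for all $j$, and $s_L(w,y)\le-\tau/32$.
\end{lemma}

\begin{proof}
Take a minimizing path $w$, put $W=W_w$, and let $x$ be a unit vector with $W^*Wx=\mu_*x$. Replace each entry of modulus less than $\eta$ by a nearest number of modulus $\eta$. This moves $x$ by at most $h$. Then round each entry to $F$. The resulting $x'\in\ell^2(J)$ has $\|x'-x\|\le h+h(1+h)\le3h$, so $\frac12\le\|x'\|\le\frac32$. Let $y=x'$ on $J$ and $y=1$ elsewhere. Since $0\le W^*W-\mu_*\le I$ and this matrix annihilates $x$,
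\[
s_L(w,y)\ =\ \big\langle(W^*W-\mu_*)(x'-x),x'-x\big\rangle-(\mu-\mu_*)\|x'\|^2\ \le\ 9h^2-\frac\tau{16}\ \le\ -\frac\tau{32}.
\]
Finally, each $s_j(w,y)$ is a difference of two numbers in $[0,\|x'\|^2]$.
\end{proof}

\textbf{Step 2: Merging paths.}
We define functions $f_j(v;\cdot)$, for $v\in\cV_j$, on the balanced $2d$-tuples. The tuple stands for $(y_{j-d+1},\dots,y_{j+d})$, the entries on which both the first $j$ rows and the remaining rows depend. Put $f_0=0$ and, for $u\in F^{2d-1}$ and $z'\in F$,
\begin{equation}\label{eq:rec}
f_j(v';u,z')\ :=\ \min_{e:v\to v'}\ \min_z\ \big[f_{j-1}(v;z,u)+q_e(z,u,z')\big].
\end{equation}
Here $z$ runs through the elements of $F$ for which $(z,u)$ is balanced, and $\min\emptyset=\infty$. Multiplying a tuple by $c\in F$ multiplies $f_j$ by $|c|^2$. So we store $f_j(v;\cdot)$ only at the tuples with first entry $1$. There are at most $M^{2d-1}$ of them.

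\textbf{Step 3: Minimizing in batches.}
Evaluating \eqref{eq:rec} term by term would cost another factor $M$. To avoid it, fix $e$ and $u$. Then $q_e(z,u,z')=|c_1z+c_2z'+c_3|^2-c_4$ with constants $c_1,\dots,c_4$. We have at most $M$ points $p=-c_1z$ in the plane, with weights $f_{j-1}(v;z,u)$. For each of at most $M$ queries $p'=c_2z'+c_3$, we want the point that minimizes the sum of $|p-p'|^2$ and its weight. This is point location in a planar power diagram. Building the diagram and answering all queries takes $\O(M\log M)$ arithmetic operations \cite{Aur,Kir}. At most $M^{2d-2}$ tuples $u$ with first entry $1$ have to be treated for each edge.

\textbf{Step 4: Keeping the numbers short.}
Let $\beta:=\tau/(256L)$. At a tuple with first entry $1$, evaluate the right-hand side of \eqref{eq:rec} from the stored values, with an error in $[0,\beta]$. Replace a result below $-\Lambda^2$ by $-\Lambda^2$, and a result above $\Lambda^2$ by $\infty$. Call the stored functions $\tilde f_j$, and extend them by homogeneity. All finite quantities in Step 3 now have modulus $(d\Lambda)^{\O(1)}$. So it is enough to round them to $\O(\ell)$ bits, to carry out Step 3 exactly on the rounded data, and to add a safety margin $\beta/2$.

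\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
{\bf Algorithm 1.} {\sl Input:} a trellis and $\tau$. {\sl Output:} a number in $[\mu_*,\mu_*+\tau/2]$.
\begin{enumerate}
\item Put $\mu_-=0$ and $\mu_+=1$.
\item For $\mu=(\mu_-+\mu_+)/2$, compute $\tilde f_1,\dots,\tilde f_L$ by Steps 2--4.
\item If $\tilde f_L$ has a negative value, put $\mu_+=\mu$. Otherwise put $\mu_-=\mu$.
\item If $\mu_+-\mu_->\tau/4$, return to line 2. Otherwise output $\mu_+$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:trellis}
Algorithm 1 is correct and runs in time $|\cE|\,\tau^{-(2d-1)}(C\ell)^{2d+C}$, where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Step 4 only increases values. By induction, every finite value of $\tilde f_j$ is therefore at least $s_j(w,y)$ for some path that ends at the given vertex and some vector that ends with the given tuple. If $\tilde f_L$ has a negative value, then $\mu_*<\mu$ by \eqref{eq:sL}.

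Conversely, let $\mu\ge\mu_*+\tau/4$. Take $w$ and $y$ from Lemma~\ref{lem:round}, and let $v_j$ be the vertices of $w$. All tuples of entries of $y$ are balanced. We claim that
\begin{equation}\label{eq:ind}
\tilde f_j(v_j;y_{j-d+1},\dots,y_{j+d})\ \le\ s_j(w,y)+4j\beta .
\end{equation}
This holds for $j=0$. Assume it for $j-1$, and put $c=y_{j-d+1}$. Since $|c|^2\le4$, the value computed at the normalized tuple, before the replacements, is at most $b:=(s_j(w,y)+4j\beta)/|c|^2$. Now $|b|\le4/|c|^2\le\Lambda^2$, so the value is still at most $b$ after the replacements. This proves \eqref{eq:ind}. For $j=L$ its right-hand side is at most $-\tau/32+\tau/64<0$.

Hence $\mu_--\tau/4\le\mu_*\le\mu_+$ throughout, and the output is correct. There are $\O(\ell)$ rounds. Each takes $\O(|\cE|M^{2d-1}(d+\log M))$ operations on numbers and addresses of $\O(d\ell)$ bits. Now use \eqref{eq:M}.
\end{proof}

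By recording the minimizers in \eqref{eq:rec}, one also obtains a window whose squared lower norm is at most $\mu_*+\tau/2$.

\begin{proof}[Proof of Theorems \ref{thm:upper} and \ref{thm:D}(a)]
Apply Theorem~\ref{thm:trellis} to the trellises of Section~\ref{ssec:trellis}. For $\rho(A)^2$, take $n=\lceil2\pi d\sqrt{D/\tau}\,\rceil$, so that the error in \eqref{eq:ims} is at most $\tau/2$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{One dimension}\label{ssec:one}
{\sc Subset Sum} asks whether some subset of $N$ given positive integers, each at most $T$, has sum $T$. It is NP-complete, and we use the following result.

\begin{theorem}[\cite{ABHS}]\label{thm:abhs}
Under SETH, for every $\kappa>0$ there is a $\kappa'>0$ such that {\sc Subset Sum} cannot be solved in time $\O(T^{1-\kappa}2^{\kappa'N})$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $p=2d-1$ and $k=p+1$. The first two steps work for every $p\ge1$.

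\textbf{Step 1: From numbers to vectors.}
Write the given integers in base $B=\lfloor T^{1/(2p)}\rfloor+1$. This gives digit vectors $v_1,\dots,v_N\in\Z^{2p}\subset\C^p$. Let $\omega\in\{0,1\}^N$ describe a subset. It has sum $T$ if and only if $t=\sum_i\omega_iv_i$ satisfies $\sum_{l=0}^{2p-1}t_lB^l=T$. This equation has at most $N^{2p}$ integer solutions $t\in[0,NB)^{2p}$, and they are easily listed, since each $t_l$ is determined modulo $B$ by the preceding ones. We treat each solution $t$ separately. With $v_{N+1}=-t$ and $\omega_{N+1}=1$, we have to decide whether
\begin{equation}\label{eq:vss}
\sum_{i=1}^{N+1}\omega_iv_i=0\qquad\text{for some }\omega .
\end{equation}

\textbf{Step 2: From vectors to a positive operator.}
Let $G\ge2$ be an integer to be chosen below. Put $P=(N+2)G$ and $Z=4pNB$. Define $g_1,\dots,g_P\in\C^p$ by $g_{iG}=\omega_iv_i/Z$ for $1\le i\le N+1$, and $g_l=0$ otherwise. Then $\sum_l\|g_l\|\le1$. Consider vectors $x$ that consist of cells $(u_l,y_l)\in\C\times\C^p$, $l=0,\dots,P$, in this order. Define a Hermitian matrix $H_\omega$ by
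\[
\langle H_\omega x,x\rangle\ =\ \|y_0\|^2+\|y_P\|^2+\sum_{l=1}^P\Big(|u_l-u_{l-1}|^2+\|y_l-y_{l-1}-g_lu_l\|^2\Big).
\]
It has bandwidth $k$. Its diagonal entries are at most $3$, and its other entries have modulus at most $1$.

If $\omega$ solves \eqref{eq:vss}, then $u_l=1$, $y_l=g_1+\dots+g_l$ is a null vector. Otherwise $\|\sum_lg_l\|\ge1/Z$. In that case take any $x$ and put $\sigma^2=(P+2)\langle H_\omega x,x\rangle$. Telescoping and the Cauchy--Schwarz inequality give
\[
|u_l-u_0|\le\sigma,\qquad\Big\|y_l-\sum_{i\le l}g_iu_i\Big\|\le\sigma,\qquad\Big\|\sum_{i\le P}g_iu_i\Big\|\le\sigma .
\]
It follows in turn that $|u_0|\le2Z\sigma$, $|u_l|\le3Z\sigma$ and $\|y_l\|\le4Z\sigma$. Summing the squares shows
\begin{equation}\label{eq:gamma}
H_\omega\ \ge\ \gamma I,\qquad\gamma:=(10ZP)^{-2}.
\end{equation}
Let $H$ on $\ell^2(\Z)$ be the direct sum of such blocks, with independent random bits $\omega_1,\dots,\omega_N$ in each block. With $\theta=1/(8k+12)$ we have $\lW\theta H\rW\le\frac14$. Here the Wiener norm of a single band operator is the sum of the supremum norms of its diagonals.

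\textbf{Step 3: Halving the bandwidth.}
The operator $H$ has bandwidth $2d$, twice what is allowed. We pass to a triangular factor of $I+\theta H$. The exact factor depends on infinitely many bits, so we approximate it.

For a Hermitian band operator $Y$, let $\mathcal U(Y)$ be its strictly upper part plus half its diagonal. Then $\lW\mathcal U(Y)\rW=\frac12\lW Y\rW$. Consider the upper triangular operators $X$ with $k$ superdiagonals and $\lW X\rW\le\frac14$. The map
\[
X\ \mapsto\ \mathcal U(\theta H-X^*X)
\]
sends this set into itself and has Lipschitz constant $\frac14$. Let $X_m$ be its iterates, starting from $X_0=0$. Put $m=G-1$ and $R=I+X_m$. Then
\[
R^*R-I-\theta H\ =\ X_m^*X_m-X_{m-1}^*X_{m-1}
\]
has norm at most $\frac124^{-m}$. If we round all entries to $\O(G)$ bits after each iteration, the norm is still at most $4^{-m}$. Since $\gamma^{-1}$ is polynomial in $N$, $B$ and $G$, we can choose $G=\O(\log(NB))$ such that
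\begin{equation}\label{eq:chol}
\|R^*R-I-\theta H\|\ \le\ \theta\gamma/4 .
\end{equation}

Row $j$ of an iterate depends only on row $j$ of $H$ and on rows $j-k,\dots,j$ of the previous iterate. The bit $\omega_i$ enters $H$ only in the rows of cells $iG-1$ and $iG$ of its block. Hence it enters $R$ only in the rows of cells $iG-1,\dots,(i+1)G-2$. These stretches are disjoint for different $i$. So the rows of $R$ are generated by a cycle of $k(P+1)$ edges in which each of $N$ stretches is replaced by two parallel paths.

Let row $j+d$ of $A$ be half of row $j$ of $R$. Then $A$ is a random band operator of bandwidth $d$, with $\lW A\rW\le1$ and $A^*A=\frac14R^*R$. It is constructed in time $\poly(N,\log T)$.

\textbf{Step 4: Conclusion.}
Let $n=k(P+1)$ be the length of a block. By \eqref{eq:gamma} and \eqref{eq:chol}, both $\rho(A)^2$ and $\nu_n(A)^2$ are at most $\frac14(1+\theta\gamma/4)$ if \eqref{eq:vss} holds, and at least $\frac14(1+3\theta\gamma/4)$ if it does not. So the tolerance $\tau=\theta\gamma/32$ decides \eqref{eq:vss}, and $\tau^{-1}=\O(B^2N^4G^2)$.

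An algorithm with exponent $p-\kappa$, run for each of the at most $N^{2p}$ vectors $t$, would solve {\sc Subset Sum} in time $T^{1-\kappa/p}\poly(N,\log T)$. This contradicts Theorem~\ref{thm:abhs}. An algorithm with time $\poly(S,\log\frac1\tau)$ would solve it in polynomial time.
\end{proof}

\subsection{Higher dimensions}
Fix $D\ge2$. We use two published facts. First, under ETH, 3-SAT with $s$ clauses cannot be solved in time $2^{o(s)}$ \cite{IPZ}. The second is the PCP theorem of quasi-linear size, in its bounded-degree form.

\begin{theorem}[\cite{Din}]\label{thm:pcp}
A 3-CNF formula with $s$ clauses can be turned, in polynomial time, into a system of binary constraints on $N\le s(\log s)^{\O(1)}$ variables over a fixed alphabet, with each variable in $\O(1)$ constraints, such that the following holds. If the formula is satisfiable, so is the system. Otherwise every assignment violates at least $cN$ constraints, where $c>0$ is an absolute constant.
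\end{theorem}

A {\sl segment} of a cube of side $n$ is a set of $n$ of its sites that lie on a line parallel to an axis. Given $V:\Z^D\to\{0,1\}$, call a segment {\sl clean} if $V$ vanishes on it, and {\sl dirty} otherwise. Let $\mathbf e_1,\dots,\mathbf e_D$ be the unit vectors of $\Z^D$.

\begin{lemma}\label{lem:tiles}
There is a constant $\phi=\phi(D)\in(0,1)$ with the following property. From a 3-CNF formula with $s$ clauses one can construct, in polynomial time, an integer $n\ge2$ with $n^{D-1}\le s(\log s)^{\O(1)}$, an alphabet of $\O(n^D)$ letters, and a rule that determines $V_j\in\{0,1\}$ from the letters at $j,j+\mathbf e_1,\dots,j+\mathbf e_D$, such that:
\begin{itemize}
\item[(i)] if the formula is satisfiable, then $V=0$ for some configuration of letters;
\item[(ii)] otherwise, in every configuration, every cube of side $n$ has a direction in which at least $\phi n^{D-1}$ of its segments are dirty.
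\end{itemize}
\end{lemma}

\begin{proof}
Take the system of Theorem~\ref{thm:pcp}. Put $n=\max(2,\lceil N^{1/(D-1)}\rceil)$, and add unused variables so that the variables are indexed by $\Z_n^{D-1}$, where $\Z_n=\Z/n\Z$. Place variable $a$ on the vertical line $\{a\}\times\Z_n$ of the torus $\Z_n^D$.

{\sl Routing.} We need the classical fact that a permutation of $\Z_n^{D-1}$ is a product of $2D-3$ permutations, each of which changes only one coordinate. To see it, consider a permutation $(x,y)\mapsto(x',y')$ of $\Z_n\times Y$. The bipartite multigraph with the edges $(y,y')$ is $n$-regular, so by K\H onig's theorem it has a proper edge colouring with colours $c\in\Z_n$. Factor the permutation as $(x,y)\mapsto(c,y)\mapsto(c,y')\mapsto(x',y')$, and apply induction to the middle factor for each $c$.

Split the constraints into $\O(1)$ classes such that no two in a class share a variable. Each class extends to a permutation that sends $a$ to $b$ for each of its constraints $(a,b)$. Factor this permutation as above. If a factor changes coordinate $i$ and sends $a'$ to $a''$, join the vertical lines over $a'$ and $a''$ by the line in direction $i$ through the point $(a',a'_i)$. Different $a'$ give different lines. In this way each constraint $(a,b)$ receives a chain of $\O(1)$ lines from the line of $a$ to the line of $b$, and each line is used $\O(1)$ times.

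Put a new variable on each inner member of each chain. Require equality along all links of the chain except the last, which carries the original constraint. Attach each link to the point where its two lines meet. In the new system each line carries $\O(1)$ variables, and each variable is in $\O(1)$ constraints. It is satisfiable if the formula is. Otherwise every assignment violates at least $c'n^{D-1}$ constraints, with a constant $c'>0$, because each violated original constraint forces a violated link in its own chain.

{\sl The rule.} A letter is a tuple $(z,\xi_1,\dots,\xi_D)$, where $z\in\Z_n^D$ and $\xi_i$ assigns values to the variables on the line through $z$ in direction $i$. Put $V_j=0$ if and only if
\[
z(j+\mathbf e_i)=z(j)+\mathbf e_i\quad\text{and}\quad\xi_i(j+\mathbf e_i)=\xi_i(j)\qquad(i=1,\dots,D)
\]
and the letter at $j$ satisfies all constraints attached to $z(j)$. A satisfying assignment, repeated periodically, proves (i).

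{\sl Defects.} Let the formula be unsatisfiable, and suppose that in a cube $Q$ of side $n$ the fraction of dirty segments is below $\phi$ in every direction. The offset $z(j)-j\in\Z_n^D$ is constant on each clean segment. Join two independent uniform sites of $Q$ by changing one coordinate at a time. Each of the $D$ segments used is uniformly distributed, so the two offsets agree with probability at least $1-D\phi$. Hence one value $o$ is taken on a fraction at least $1-D\phi$ of $Q$.

Identify $Q$ with the torus by $j\mapsto j+o$. Call a segment good if it is clean and has offset $o$. In each direction, all but a fraction $(D+1)\phi$ of the segments are good. A good segment assigns values to the variables on its line; give arbitrary values to the other variables. Every constraint whose two lines are good is satisfied, since $V$ vanishes where they meet. So only $\O(\phi n^{D-1})$ constraints are violated. This is impossible if $\phi$ is a small enough constant.
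\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:D}(b)]
Let $-\Delta\ge0$ be the lattice Laplacian, take $V$ from Lemma~\ref{lem:tiles}, and put $A=(I-\Delta+V)/(4D+2)$. Its table has size polynomial in $s$. In case (i), Lemma~\ref{lem:window} gives $\rho(A)=1/(4D+2)$.

In case (ii), fix a cube $Q$ of side $n$ and a vector $x$. Let $q$ be the sum of $|x_j-x_{j'}|^2$ over the edges in $Q$ and of $V_j|x_j|^2$ over $Q$. Let $Q_0$ be the union of the dirty segments in the direction given by (ii). Telescoping along each of them from a site with $V_j=1$ gives $\|x\|_{Q_0}\le n\sqrt q$. Let $\bar x$ be the constant vector equal to the mean of $x$ on $Q$. The discrete Poincar\'e inequality gives $\|x-\bar x\|_Q\le n\sqrt q$. Therefore
\[
\sqrt\phi\,\|\bar x\|_Q\ \le\ \|\bar x\|_{Q_0}\ \le\ 2n\sqrt q,\qquad\text{and so}\qquad\|x\|_Q^2\ \le\ 9n^2q/\phi .
\]
Summing over a partition of $\Z^D$ into cubes gives $-\Delta+V\ge\phi/(9n^2)$. Thus a tolerance $\tau$ of order $n^{-2}$ separates (i) from (ii). The supposed algorithm would decide satisfiability in time $\exp(\O(n^{D-1-2\kappa}))\poly(s)=2^{o(s)}$.
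\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:D}(c)]
We replace diffusion by transport, in order to get a gap of order $1/n$. On $\Z^D\times\Z_D$, with directions counted modulo $D$, put
\[
(Px)(j,i)=\Big(1-\frac1n\Big)x(j+\mathbf e_i,i)+\frac1n\,x(j+\mathbf e_i,i+1),\qquad K=(I-V)P,\qquad A=\frac{I-K}{D+1}.
\]
The matrix $P$ is doubly stochastic. It describes a walk that makes straight runs of independent geometric lengths, taking the directions in cyclic order. In case (i), the indicator functions of large cubes show that $\rho(A)=0$.

In case (ii), start the walk at $(j,i)$. Let $i_0$ be the direction given by (ii) for the cube $j+[2n,3n)^D$. With probability at least $2^{-D}$, the runs up to and including the first one in direction $i_0$ all have length at most $n$. The walk is then in $j+[0,n]^D$. For each dirty segment in direction $i_0$, there is one choice of lengths for the next $D-1$ runs that puts the walk on the line of that segment. These lengths lie in $[n,3n)$. Since $(1-1/n)^{3n}\ge1/64$, the choice has probability at least $(64n)^{-(D-1)}$. Different segments give disjoint events. With probability at least $1/64$, the following run has length at least $3n$ and covers the segment.

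So the walk meets a site with $V=1$ before time $t=4Dn$ with probability at least $c_0:=128^{-D}\phi$. The row sums of $K^t$ are therefore at most $1-c_0$, and its column sums are at most $1$. By Schur's test, $\|K^t\|\le1-c_0/2$. As $\|K\|\le1$, the Neumann series gives $\|(I-K)^{-1}\|\le2t/c_0$. Thus an accuracy $\delta$ of order $1/n$ separates (i) from (ii), and we conclude as before.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Pseudospectra in the Hausdorff distance}

\begin{corollary}\label{cor:sets}
Fix $d$. Let $A$ be a random band operator on $\ell^2(\Z)$ with $\lW A\rW\le1$, and let $\eps,\delta\in(0,1]$. A finite set within Hausdorff distance $\delta$ of $\speps A$ can be computed in time $|E|(\eps\delta)^{-(4d+1)}$, up to logarithmic factors. If $A$ is self-adjoint, the same can be done for $\spec A$ in time $|E|\delta^{-4d}$, up to logarithmic factors.
\end{corollary}

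\begin{proof}
Put $f(\lambda)=\rho(A-\lambda I)^2$ and $s=\delta/2$. We first quantify the known argument that resolvent norms in Hilbert space are not locally constant (see \cite{Boe}). For $|\lambda|\le3$ there is a $\lambda'$ with
\begin{equation}\label{eq:descent}
|\lambda'-\lambda|\le s\qquad\text{and}\qquad f(\lambda')\ \le\ f(\lambda)/(1+s^2/16).
\end{equation}
This is clear if the disc meets the spectrum. Otherwise, let $R(\cdot)$ be the resolvent. By Parseval's identity and $\|A-\lambda I\|\le4$, the mean of $\|R(\lambda+se^{it})x\|^2$ over $t$ is at least
\[
\|R(\lambda)x\|^2+s^2\|R(\lambda)^2x\|^2\ \ge\ (1+s^2/16)\|R(\lambda)x\|^2 ,
\]
and \eqref{eq:descent} follows.

Let $\gamma=\eps s/8$. Compute $f$ up to $\gamma^2$ at the points of $\gamma(\Z+i\Z)$ of modulus at most $3$. Keep the points where the computed value is at most $\eps^2$. At such a point $f\le\eps^2(1+s^2/64)$, so by \eqref{eq:descent} it is within $s$ of $\speps A$.

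Conversely, let $\lambda\in\speps A$. Then \eqref{eq:descent} gives a point $\lambda'$ with $f(\lambda')\le\eps^2-2\gamma^2$, and $|\lambda'|\le2$. By Lemma~\ref{lem:window}, $f(z)-|z|^2$ is an infimum of affine functions of $z$, hence concave. So $f\le f(\lambda')+\gamma^2/2$ at some corner of the grid square containing $\lambda'$. That corner is kept, and it is within $\delta$ of $\lambda$. We have used Theorem~\ref{thm:upper}(b) $\O(\gamma^{-2})$ times, with $\tau$ of order $\gamma^2$.

If $A$ is self-adjoint, then $\rho(A-\lambda I)={\rm dist}(\lambda,\spec A)$. Compute this up to $\delta/4$ on $\frac\delta2\Z\cap[-2,2]$, and keep the points where the result is at most $\delta/2$.
\end{proof}

The same proof works on $\Z^D$, $D\ge2$. If $|\Sigma|$ is polynomial in $1/\delta$, it gives the spectrum of a self-adjoint random operator to distance $\delta$ in time $\exp(\delta^{-(D-1)+o(1)})$. This is the problem of \cite[\S2.3]{HMT} for our model. Under ETH the power $D-1$ cannot be lowered, already for $d=2$ and $r=2D$. Indeed, for $A$ from Theorem~\ref{thm:D}(c), the spectrum of $\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$ has distance $\rho(A)$ from $0$.

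\subsection{Band-dominated operators with exponential decay}
Now let the labels have arbitrary length, subject to $|a_e(i)|\le2^{-|i|}$. Since $\nu$ and $\rho$ are $1$-Lipschitz in the operator norm, the almost sure equality $\rho=\nu$ extends to norm limits of random band operators.

\begin{corollary}\label{cor:exp}
In this class, $\rho(A)$ can be computed up to $\delta\le\frac12$ in time $\exp(\O(\log^2\frac1\delta))\poly(|E|)$. Under SETH, this cannot be done in time $\exp(o(\log^2\frac1\delta))\poly(S)$, even for finitely supported labels.
\end{corollary}

\begin{proof}
For the upper bound, truncate to bandwidth $\O(\log\frac1\delta)$ and use Theorem~\ref{thm:upper}(b).

For the lower bound, use Steps 1 and 2 of Section~\ref{ssec:one} with $p=\lceil\sqrt{\log T}\,\rceil$, $k=p+1$ and $G=2$. Put $A=\frac12(I+2^{-k}\theta H)$. This operator belongs to the class. We have $\rho(A)=\frac12$ if \eqref{eq:vss} holds, and $\rho(A)\ge\frac12(1+2^{-k}\theta\gamma)$ otherwise. So an accuracy with $\log\frac1\delta=\O(\sqrt{\log T}+\log N)$ decides \eqref{eq:vss}. There are at most $N^{2p}\le T^{1/4}2^{\O(\log^2N)}$ vectors $t$. The supposed algorithm would solve {\sc Subset Sum} in time $\O(T^{1/2})\,2^{\O(\log^2N)}$, which contradicts Theorem~\ref{thm:abhs}.
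\end{proof}

\subsection{Laurent operators with random impurities}
If the long-range part of the operator is a sum of geometric sequences, one can do better than truncation. Let
\begin{equation}\label{eq:laurent}
A\ =\ B+\sum_{i=1}^Kc_i(I-z_iU_i)^{-1},
\end{equation}
where $B$ is a random band operator of bandwidth $d$, each $U_i$ is the forward or the backward shift, and $|z_i|<1$. Let $\Theta\ge2$ be an upper bound for $K$, $\lW B\rW$, $\sum_i|c_i|$ and all $1/(1-|z_i|)$.

\begin{corollary}\label{cor:laurent}
For the operator \eqref{eq:laurent}, $\rho(A)$ can be computed up to $\delta\in(0,1)$ in time $(d\Theta/\delta)^{\O(Kd)}\poly(|E|)$.
\end{corollary}

\begin{proof}
For $\eta\in(0,1)$ define an operator on $\ell^2(\Z)^{K+1}$ by
\[
\tilde A(x,u_1,\dots,u_K)=\Big(Bx+\eta^{-1}\sum_ic_iu_i,\ w_1,\dots,w_K\Big),\qquad w_i=\eta^{-2}\big((I-z_iU_i)u_i-\eta x\big).
\]
Then $u_i=\eta(I-z_iU_i)^{-1}(x+\eta w_i)$, and the first component equals $Ax+\eta\sum_ic_i(I-z_iU_i)^{-1}w_i$. Taking $w=0$ shows that $\nu(\tilde A)\le\nu(A)\le\|A\|\le2\Theta^2$.

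Conversely, let $\|(x,u)\|=1$ and $\sigma=\|\tilde A(x,u)\|\le3\Theta^2$. Then $\|w\|\le\sigma$. Hence $\|u\|\le4\eta\Theta^3$ and $\|Ax\|\le\sigma+3\eta\Theta^4$, so that
\[
\nu(A)\ \le\ \|Ax\|+\|A\|(1-\|x\|)\ \le\ \sigma+11\eta\Theta^5 .
\]
Take $\eta=\delta/(22\Theta^5)$. After interleaving the components, $\tilde A$ is a random band operator of bandwidth $\O(Kd)$, with $(K+1)|E|$ edges and Wiener norm $(d\Theta/\delta)^{\O(1)}$. Scale it and apply Theorem~\ref{thm:upper}(b).
\end{proof}

The Laurent operator called ``the fish'' in \cite[\S4.1]{LS} has a full matrix, but it is of the form \eqref{eq:laurent} with $K=3$. In \cite{LS} it is perturbed by one local impurity. Corollary~\ref{cor:laurent} computes $\rho(A-\lambda I)$ in time polynomial in $1/\delta$ when disjoint copies of that impurity are scattered at random over all of $\Z$.

Power-law decay can be treated as well. Fix a rational $s>1$, and add the Laurent operator with off-diagonal entries $|i-j|^{-s}$ to a fixed random band operator. As in \cite{BeMo}, apply the trapezoidal rule with step $h$ to
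\[
m^{-s}\ =\ \frac1{\Gamma(s)}\int_\R e^{st-me^t}\,dt .
\]
By Poisson summation, the relative error is at most $\sum_{l\ne0}|\Gamma(s+2\pi il/h)|/\Gamma(s)=\O(e^{-1/h})$, uniformly in $m\ge1$. The node $t$ contributes a geometric sequence in $m$ of $\ell^1$-norm $he^{st}/(\Gamma(s)(e^{e^t}-1))$. For an error $\delta$ in the Wiener norm, it therefore suffices to take $1/h=\O(\log\frac1\delta)$ and to keep the nodes with $|t|=\O(\log\frac1\delta)$. This gives \eqref{eq:laurent} with $K=\O(\log^2\frac1\delta)$ and $\Theta=\delta^{-\O(1)}$. So $\rho(A)$ is found up to $\delta$ in time $\exp(\O(\log^3\frac1\delta))$.

\end{document}
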